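\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dgm}{\mathrm{Dgm}}
\newcommand{\vol}{\mathrm{vol}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Scalar field analysis with outliers:\\ geometric noise enters with exponent $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well the persistence diagram of a $c$-Lipschitz function on an unknown manifold of reach $\rho$ can be recovered from a sample with outliers in both positions and values. Buchet, Chazal, Dey, Fan, Oudot and Wang obtained the error $s+O(c\eps)$, where $s$ and $\eps$ are the functional and geometric noise levels. Later guarantees are also linear in the geometric noise.

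Under the same sampling conditions, we give an algorithm with error at most $s+ca+100\,c\,\eps^{3/2}\rho^{-1/2}$. Here $a$ is the covering radius of the sample after projection onto the manifold. It is at most about $\eps$, it can be arbitrarily small, and the algorithm does not need to know it. We prove that the exponent $3/2$ and the coefficients of $s$ and $ca$ are optimal. When the points that survive outlier removal are within $\eps$ of the manifold, we also determine the best coefficient of $c\,\eps^{3/2}\rho^{-1/2}$ over all estimators: it is $\sqrt2$.
\end{abstract}

\section{Introduction}

Picture a large number of probes spread over an unknown surface, each reporting a position and a reading. Most positions are slightly off the surface, a few are far from it, and some readings are meaningless. How much do the inaccurate positions cost when we try to recover the topology of the measured quantity?

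Formally, $\M\subset\R^d$ is a closed manifold of reach at least $\rho$, and $f:\M\to\R$ is $c$-Lipschitz. We observe a finite set $P\subset\R^d$ with values $\tilde f:P\to\R$. The correct value at a point $p$ near $\M$ is $f(\pi(p))$, where $\pi$ is the nearest point projection. The goal is the persistence diagram of the sub-level sets of $f$.

Buchet et al.~\cite{BCD} introduced sampling conditions for this problem that allow unbounded outliers of both kinds. The conditions have a geometric parameter $\eps$ and a functional parameter $s$. Their main result \cite[Theorem 5.1]{BCD} bounds the bottleneck error by $s+O(c\eps)$. For every admissible choice of parameters, that bound exceeds $s+43c\eps$.

The parameter $\eps$ plays two roles. It bounds the size of the holes in the sample, and it bounds how far the useful points stray from $\M$. The first effect is measured by the covering radius $a$ of the projected sample, which tends to zero as the sample gets denser. The second does not improve with more data. We show that the two effects enter the optimal error at different orders.

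\paragraph*{Contributions.}
\begin{enumerate}
\item Under the hypotheses of \cite[Theorem 5.1]{BCD}, we compute a diagram with error at most
\[
s+c\,\min\bigl\{a+100\,\eps\sqrt{\eps/\rho},\ 12\eps\bigr\}
\]
(Theorem~\ref{thm:main}). This is always smaller than the earlier bound, and its geometric part is of smaller order when $a\ll\eps\ll\rho$. The algorithm does not use $a$, $c$, $s$ or $\dim\M$, and it is polynomial for fixed $d$. A variant is polynomial in $d$ as well (Proposition~\ref{prop:highdim}).
\item We determine the smallest worst-case error of any estimator (Theorem~\ref{thm:optimal}). If $\dim\M\ge2$ and the points kept by the outlier filter are within $\eps$ of $\M$, it is
\[
s+c\,\min\bigl\{a+\sqrt2\,\eps\sqrt{\eps/\rho},\ \eps\bigr\}+O(c\eps^2/\rho).
\]
Without the condition on the kept points, the same lower bound holds, and the upper bound has $3\sqrt2$ in place of $\sqrt2$.
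\item Consider $n$ random points on an $m$-manifold, moved adversarially by at most $\sigma$ in normal directions, with each reading corrupted with probability below $1/2$. The geometric part of our error is then of order $(\log n/n)^{1/m}+\sigma^{3/2}$, and the second term is unavoidable (Appendix~\ref{app:random}).
\end{enumerate}

The exponent has a simple origin. The data determine the normal spaces of $\M$ up to an angle of order $\sqrt{\eps/\rho}$, and no better. The projections of two nearby points whose heights differ by $\eps$ are therefore known, relative to each other, up to $\eps\sqrt{\eps/\rho}$. The position of $\M$ is much more uncertain than this, but the diagram does not depend on it.

The estimator that attains $\sqrt2$ is not algorithmic, and the constant $100$ is not optimized. As in \cite{BCD}, a reading taken at a point other than $\pi(p)$ counts as functional noise.

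\paragraph*{Related work.}
Chazal, Guibas, Oudot and Skraba~\cite{CGOS} introduced the analysis of sampled scalar fields by nested pairs of filtrations. For a noise-free geodesic $\eps$-sample, their error is $4c\eps$. Buchet et al.~\cite{BCD} added a filter based on the distance to a measure~\cite{CCM} and a local median, and we keep both steps. Andr\'e, Li, Loiseaux and Oudot~\cite{ALLO} treat vector-valued functions. Oudot and Waas~\cite{OW} show that a single Rips filtration suffices under a curvature or reach bound. Cohen-Steiner and Commaret~\cite{CC}, extending \cite{CEHM}, use image persistence for a known function on a noisy domain. In all these results the error bound is at least linear in the geometric noise.

Tangent spaces can be estimated at scale $h$ with error $O(h/\rho+\eps/h)$; see Aamari and Levrard~\cite{AL}. Estimated tangent spaces are used for regression in \cite{CW} and to build cylindrical neighbourhoods in \cite{PS}. Wu and Maggioni~\cite{WM} study regression functions of the form $f\circ\pi$, with random predictors that fill a tube and centred noise in the values. Our setting has adversarial positions and outliers, and the tube need not be filled. To our knowledge, the upper and lower bounds of order $\eps^{3/2}$ are new.

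\section{Preliminaries}

\paragraph*{Manifolds and reach.}
Throughout, $\M\subset\R^d$ is a compact smooth submanifold without boundary, of dimension $m\ge1$ and reach at least $\rho$. The function $f$ is $c$-Lipschitz for the geodesic distance $d_\M$. We write $X^t$ for the closed $t$-neighbourhood of a set $X$, and $B(z,t)$ for a closed Euclidean ball. The orthogonal projections onto the tangent and normal spaces at $x\in\M$ are $\Pi_x$ and $\Pi_x^\perp$.

\emph{In all lemmas and proofs we rescale so that $\rho=1$.} We use the following facts.
\begin{itemize}
\item[(R1)] For $t<1$, the projection $\pi$ is well defined and $\frac1{1-t}$-Lipschitz on $\M^t$. The vector $y-\pi(y)$ is normal at $\pi(y)$, and $\pi(x+v)=x$ whenever $v$ is normal at $x$ and $|v|<1$ \cite[Theorem 4.8]{Fed}.
\item[(R2)] The reach is at least $1$ if and only if $|\Pi_x^\perp(x'-x)|\le\frac12|x'-x|^2$ for all $x,x'\in\M$ \cite[Theorem 4.18]{Fed}.
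\item[(R3)] If $|x-x'|<2$, then $d_\M(x,x')\le2\arcsin(|x-x'|/2)$. Moreover $\|\Pi_x-\Pi_{x'}\|\le d_\M(x,x')$ \cite{BLW}.
\item[(R4)] A unit-speed geodesic $\gamma$ has $|\gamma''|\le1$ \cite[Proposition 6.1]{NSW}. Hence $|\gamma(t)-\gamma(0)-t\gamma'(0)|\le t^2/2$.
\end{itemize}
Projecting a segment and using (R1) gives
\begin{equation}\label{eq:segment}
d_\M(\pi(y),\pi(z))\le\frac{|y-z|}{1-t}\qquad\text{if }[y,z]\subset\M^t .
\end{equation}
Combining (R1) with (R2) gives
\begin{equation}\label{eq:height}
|\Pi_x^\perp(y-x)|\le d(y,\M)+\frac{|y-z|^2}{2(1-t)^2}\qquad\text{if }y,z\in\M^t\text{ and }x=\pi(z).
\end{equation}

\paragraph*{Persistent homology.}
Homology has coefficients in a field. Let $F_\alpha=f^{-1}((-\infty,\alpha])$, and let $H_*(f)$ be the persistence module $\{H_*(F_\alpha)\}_\alpha$, with diagram $\Dgm(f)$. Two modules are \emph{$E$-interleaved} if there are morphisms in both directions that raise the index by $E$ and whose two composites are the structure maps. A module is \emph{q-tame} if its structure maps between distinct indices have finite rank. This holds for continuous functions on compact smooth manifolds. For q-tame modules, the bottleneck distance $d_B$ between the diagrams equals the infimum of the $E$ for which they are $E$-interleaved~\cite{CDGO}. In particular $d_B(\Dgm(f),\Dgm(g))\le\|f-g\|_\infty$. We take $d_B$ to be the maximum over all degrees.

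\paragraph*{Nested filtrations.}
Two filtrations with $U_\alpha\subset V_\alpha$ define the module $H_*(U\hookrightarrow V)$, whose space at $\alpha$ is the image of $H_*(U_\alpha)\to H_*(V_\alpha)$. The next lemma is a version of the interleaving arguments of \cite{CGOS,CEHM}. Its homotopy runs along the fibres of $\pi$, on which $f\circ\pi$ is constant.

\begin{lemma}\label{lem:nested}
Let $U_\alpha\subset V_\alpha\subset\M^t$ with $t<1$. Suppose that for every $\alpha$:
\begin{itemize}
\item[(i)] $F_\alpha\subset U_{\alpha+E}$;
\item[(ii)] $\pi(V_\alpha)\subset F_{\alpha+E}$;
\item[(iii)] $[y,\pi(y)]\subset V_{\alpha+2E}$ for all $y\in U_\alpha$.
\end{itemize}
Then $H_*(U\hookrightarrow V)$ and $H_*(f)$ are $E$-interleaved.
\end{lemma}

\begin{proof}
The inclusions (i) induce one morphism, and by (ii) the projection $\pi$ induces the other. Since $\pi$ fixes $\M$, the composite starting at $H_*(F_\alpha)$ is induced by inclusion. The other composite sends the image of a class $z\in H_*(U_\alpha)$ to its image under $\pi:U_\alpha\to V_{\alpha+2E}$. By (iii), this map is homotopic to the inclusion.
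\end{proof}

\paragraph*{Sampling conditions.}
Fix integers $k/2<k'\le k$. Let $p_1(y),\dots,p_k(y)$ be the $k$ points of $P$ nearest to $y$, including $y$ itself if $y\in P$. The distance to the empirical measure,
\[
D(y)=\Bigl(\frac1k\sum_{i=1}^k|y-p_i(y)|^2\Bigr)^{1/2},
\]
is $1$-Lipschitz~\cite{CCM}. Let $0<\eps\le\rho/6$ and $L=\{p\in P: D(p)\le2\eps\}$. The conditions are:
\begin{itemize}
\item[(H1)] $D(x)\le\eps$ for all $x\in\M$;
\item[(H2)] $d(y,\M)\le D(y)+\eps$ for all $y\in\R^d$ with $D(y)\le2\eps$;
\item[(H3)] for each $p\in L$, at least $k'$ indices $i$ satisfy $|\tilde f(p_i(p))-f(\pi(p))|\le s$.
\end{itemize}
They follow from the hypotheses of \cite[Theorem 5.1]{BCD}, which impose (H2) and (H3) up to thresholds on $D$ that are at least $2\eps$. For $p\in L$, let $\hat f(p)$ be a median of the $k$ values $\tilde f(p_i(p))$. The \emph{projected covering radius} is
\[
a=\max_{x\in\M}\ \min_{p\in L}\ d_\M(x,\pi(p)).
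\]
The following observations are essentially those of \cite{BCD}.

\begin{lemma}\label{lem:basic}
Under (H1) and (H2), we have $L\subset\M^{3\eps}$, $\M\subset L^\eps$ and $a\le\eps/(1-\eps)$. If (H3) also holds, then $|\hat f(p)-f(\pi(p))|\le s$ for all $p\in L$.
\end{lemma}

\begin{proof}
The first inclusion is (H2). Given $x\in\M$, (H1) provides $p\in P$ with $|p-x|\le\eps$. Then $D(p)\le2\eps$, so $p\in L$, and \eqref{eq:segment} bounds $d_\M(x,\pi(p))$. Finally, an interval that contains more than half of a list of values contains its medians.
\end{proof}

\section{Geometric Noise}\label{sec:geom}

In this section we assume (H1), (H2) and $\eps\le\rho/81$. We show how to estimate $d_\M(\pi(y),\pi(z))$ from the data, for nearby points $y,z$, with an error of order $\eps^{3/2}$.

\subsection{Linearizing the projection}

\begin{lemma}\label{lem:linear}
Let $z\in\M^{4\eps}$, $x=\pi(z)$ and $|y-z|\le8\eps$. Then
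\[
\bigl|\,d_\M(x,\pi(y))-|\Pi_x(y-z)|\,\bigr|\le160\eps^2 .
\]
\end{lemma}

\begin{proof}
Put $x'=\pi(y)$ and $\delta=d_\M(x,x')$. The segment $[y,z]$ lies in $\M^{12\eps}$, so \eqref{eq:segment} gives $\delta\le8\eps/(1-12\eps)\le9.4\eps$. Since $z-x$ is normal at $x$ and $y-x'$ is normal at $x'$,
\[
\Pi_x(y-z)=\Pi_x(x'-x)+(\Pi_x-\Pi_{x'})(y-x').
\]
By (R4), the norm of the first term is within $\delta^2/2\le45\eps^2$ of $\delta$. By (R3), the norm of the second is at most $12\eps\delta\le113\eps^2$.
\end{proof}

\subsection{Estimating projected distances}

To estimate $|\Pi_xv|$ without knowing the dimension of $\M$, we measure the width of the local sample in the direction $v$. Set $h=3\sqrt{\eps\rho}$ and
\[
w_z(v)=\frac1{2h}\max\bigl\{\langle v,q-q'\rangle:\ q,q'\in L\cap B(z,h)\bigr\}.
\]
For $z\in\M^{4\eps}$ the set $L\cap B(z,h)$ is nonempty, because $h>5\eps$. So $w_z$ is a seminorm.

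\begin{lemma}\label{lem:width}
Let $z\in\M^{4\eps}$ and $x=\pi(z)$. Then $\bigl|w_z(v)-|\Pi_xv|\bigr|\le\frac72\sqrt\eps\,|v|$ for all $v\in\R^d$.
\end{lemma}

\begin{proof}
For $q\in L\cap B(z,h)$, inequality \eqref{eq:height} gives
\[
|\Pi_x^\perp(q-x)|\le3\eps+\frac{9\eps}{2(1-4\eps)^2}\le8\eps .
\]
Hence $\langle v,q-q'\rangle\le2h|\Pi_xv|+16\eps|v|$ for any two such points. This gives $w_z(v)\le|\Pi_xv|+\frac83\sqrt\eps\,|v|$.

For the other direction we may assume $\Pi_xv\ne0$. Let $\gamma$ be the geodesic through $x$ with velocity $u=\Pi_xv/|\Pi_xv|$, and let $t=h-5\eps$. Choose $q_\pm\in L$ within $\eps$ of $\gamma(\pm t)$. Then $|q_\pm-z|\le\eps+t+4\eps=h$. By (R4),
\[
|q_+-q_--2hu|\le2\eps+t^2+10\eps\le21\eps .
\]
Thus $w_z(v)\ge\langle v,u\rangle-\frac{21\eps}{2h}|v|=|\Pi_xv|-\frac72\sqrt\eps\,|v|$.
\end{proof}

From now on, let $\kappa=46\,\eps\sqrt{\eps/\rho}$. With $\rho=1$, the two errors add up to at most $160\eps^2+28\eps^{3/2}\le\kappa$. This proves the estimate we need.

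\begin{corollary}\label{cor:distance}
If $z\in\M^{4\eps}$ and $|y-z|\le8\eps$, then $\bigl|w_z(y-z)-d_\M(\pi(y),\pi(z))\bigr|\le\kappa$.
\end{corollary}

\section{Scalar Field Inference under Combined Noise}\label{sec:algo}

We return to the full range $\eps\le\rho/6$. The algorithm builds two nested neighbourhoods of $\M$, of thickness comparable to $\eps$. It then approximates $f\circ\pi$ on them at a much finer resolution. Tile $\R^d$ by a grid of closed cubes with half-diagonal $\ell=\frac1{10}\eps\sqrt{\eps/\rho}\le\eps/20$, and write $z_Q$ for the centre of a cube $Q$.

\begin{center}\rule{140mm}{0.3mm}\\ \textbf{Tangential labelling algorithm}\end{center}
\begin{enumerate}
\item Compute $L$ and the medians $\hat f$.
\item Let $\mathcal A$ be the set of cubes with $D(z_Q)\le\eps+\ell$. Let $\mathcal B$ be the set of cubes whose centre is within $\eps+3\ell$ of the centre of a cube of $\mathcal A$.
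\item For each $Q\in\mathcal B$, choose a point $p_Q\in L$ and set $g(Q)=\hat f(p_Q)$. If $\eps\le\rho/81$, the point $p_Q$ minimizes $w_{z_Q}(p-z_Q)$ over $p\in L\cap B(z_Q,8\eps)$. Otherwise it is a point of $L$ nearest to $z_Q$.
\item Let $U_\alpha$ and $V_\alpha$ be the unions of the cubes with $g(Q)\le\alpha$ in $\mathcal A$ and in $\mathcal B$, respectively. Return the diagram of $H_*(U\hookrightarrow V)$.
\end{enumerate}
\begin{center}\rule{140mm}{0.3mm}\end{center}

\begin{lemma}\label{lem:cubes}
Assume (H1) and (H2). Then every cube of $\mathcal B$ lies in $\M^{13\eps/4}$. If a labelling $g:\mathcal B\to\R$ satisfies $|g(Q)-f(\pi(y))|\le E$ for all $y\in Q\in\mathcal B$, then the module of Step 4 is $E$-interleaved with $H_*(f)$.
\end{lemma}

\begin{proof}
By (H1), every cube that meets $\M$ is in $\mathcal A$. By (H2), the centres of the cubes of $\mathcal A$ lie in $\M^{2\eps+\ell}$. So the cubes of $\mathcal B$ lie in $\M^{3\eps+5\ell}\subset\M^{13\eps/4}$.

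Let $y$ lie in a cube of $\mathcal A$. The segment $[y,\pi(y)]$ has length at most $2\eps+2\ell$, and both its endpoints lie in cubes of $\mathcal A$. Each of its points is thus within $\eps+2\ell$ of the centre of a cube of $\mathcal A$. It follows that every cube meeting the segment is in $\mathcal B$.

We now apply Lemma~\ref{lem:nested}. Conditions (i) and (ii) follow directly from the assumption on $g$. For (iii), let $y\in U_\alpha$, so that $f(\pi(y))\le\alpha+E$. The projection is constant on $[y,\pi(y)]$. Hence every cube meeting this segment has label at most $\alpha+2E$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\M\subset\R^d$ be a closed smooth manifold of reach at least $\rho$, and let $f:\M\to\R$ be $c$-Lipschitz. Assume that $(P,\tilde f)$ satisfies (H1)--(H3) with $\eps\le\rho/6$. Then the module computed by the tangential labelling algorithm is $E$-interleaved with $H_*(f)$, where
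\[
E=s+c\,\min\bigl\{a+100\,\eps\sqrt{\eps/\rho},\ 12\eps\bigr\}.
\]
In particular, its diagram is within bottleneck distance $E$ of $\Dgm(f)$.
\end{theorem}

\begin{proof}
Let $y\in Q\in\mathcal B$, and put $z=z_Q$ and $\delta=d_\M(\pi(y),\pi(p_Q))$. Lemma~\ref{lem:basic} gives $|g(Q)-f(\pi(y))|\le s+c\delta$. By Lemma~\ref{lem:cubes}, it suffices to prove $\delta\le\min\{a+100\eps^{3/2},12\eps\}$.

Suppose first that $\eps\le1/81$. Choose $p\in L$ with $d_\M(\pi(z),\pi(p))\le a$. Then $|p-z|\le3\eps+a+\frac{13}4\eps\le8\eps$, so $p$ is a candidate in Step 3. Applying Corollary~\ref{cor:distance} twice,
\[
d_\M(\pi(z),\pi(p_Q))\le w_z(p_Q-z)+\kappa\le w_z(p-z)+\kappa\le a+2\kappa .
\]
By \eqref{eq:segment}, $d_\M(\pi(y),\pi(z))\le2\ell$. Hence $\delta\le a+93\eps^{3/2}$, and this is at most $\frac{81}{80}\eps+\frac{93}9\eps<12\eps$.

Suppose now that $1/81<\eps\le1/6$. We have $d(z,\M)\le3\eps+4\ell$ and $\M\subset L^\eps$, so $|y-p_Q|\le4\eps+5\ell\le\frac{17}4\eps$. By (R1),
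\[
|\pi(y)-\pi(p_Q)|\le\frac{17\eps/4}{1-13\eps/4}\le9.3\eps\le1.55 .
\]
Since $2\arcsin(t/2)\le1.15\,t$ on $[0,1.55]$, (R3) gives $\delta\le11\eps\le99\eps^{3/2}$.
\end{proof}

The Lipschitz condition was used only to bound $|f(\pi(y))-f(\pi(p_Q))|$. If $f$ has modulus of continuity $\omega$, the same algorithm therefore has error at most $s+\omega(a+100\eps\sqrt{\eps/\rho})$.

\paragraph*{Complexity.}
The cubes of $\mathcal B$ lie in $P^{3\eps}$. Comparing volumes, there are at most $|P|\,(C\rho/\eps)^{d/2}$ of them, for an absolute constant $C$. Also $\rho/\eps=O(|P|)$, because $P^\eps$ contains a geodesic arc of Euclidean diameter at least $\rho/2$. Image persistence can be computed in time cubic in the size of the complex~\cite{CEHM}. So the algorithm is polynomial for fixed $d$. When a bound on $a$ is known, the grid can be avoided.

\begin{proposition}\label{prop:highdim}
Assume (H1)--(H3) with $\eps\le\rho/1000$, and let $\bar a\in[a,2\eps]$ be given. In each fixed degree, a diagram within $s+c(\bar a+4\kappa)$ of that of $f$ can be computed in time polynomial in the size of the input, including $d$.
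\end{proposition}

\begin{proof}
For $p\in L$, consider the convex sets $C_p(t)=\{y\in B(p,8\eps):w_p(y-p)\le t\}$. Define
\[
U_\alpha=\bigcup_{\hat f(p)\le\alpha}C_p(\bar a+\kappa),\qquad V_\alpha=\bigcup_{\hat f(p)\le\alpha}C_p(\bar a+3\kappa).
\]
Corollary~\ref{cor:distance} with $z=p$ has two consequences. First, every $y\in C_p(t)$ satisfies $d_\M(\pi(y),\pi(p))\le t+\kappa$. Second, if $x\in\M$ and $d_\M(x,\pi(p))\le t\le5\eps$, then $x\in C_p(t+\kappa)$. These give conditions (ii) and (i) of Lemma~\ref{lem:nested} with $E=s+c(\bar a+4\kappa)$. Since $\bar a+2\kappa\le5\eps$, they also give $\pi(C_p(\bar a+\kappa))\subset C_p(\bar a+3\kappa)$. Condition (iii) follows by convexity.

A finite union of closed convex sets has the homology of its nerve, naturally with respect to inclusions of covers~\cite{BKRR}. In degree $j$ it thus suffices to test $O(|P|^{j+2})$ intersections. Each test minimizes $\max_i|y-p_i|^2=|y|^2+\max_i(|p_i|^2-2\langle y,p_i\rangle)$ under $O(|P|^2)$ linear constraints. This is a convex quadratic program.
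\end{proof}

\section{The Optimal Error}\label{sec:optimal}

Fix $d,m,k,k',\rho,\eps,c,s$, and let $\bar a>0$ and $b\in[\eps,3\eps]$. Consider all instances $(\M,f,P,\tilde f)$ that satisfy (H1)--(H3), $a\le\bar a$ and $L\subset\M^b$. An \emph{estimator} is any map $T$ from data $(P,\tilde f)$ to diagrams. It may depend on all the parameters. Define
\[
\mathcal E(\bar a,b)=\inf_T\ \sup_{(\M,f,P,\tilde f)}\ d_B\bigl(T(P,\tilde f),\Dgm(f)\bigr).
\]
By Lemma~\ref{lem:basic}, taking $b=3\eps$ imposes no restriction. When $k=1$, neither does $b=\eps$, because $D$ then vanishes on $P$.

\begin{theorem}\label{thm:optimal}
There are absolute constants $\eps_0,C>0$ with the following property. If $2\le m<d$, $c>0$, $s\ge0$ and $\eps\le\eps_0\rho$, then
\[
\min\bigl\{\bar a+\eps\sqrt{2\eps/\rho},\ \eps\bigr\}-\frac{C\eps^2}\rho
\ \le\ \frac{\mathcal E(\bar a,b)-s}{c}\ \le\
\min\bigl\{\bar a+b\sqrt{2\eps/\rho},\ \eps\bigr\}+\frac{C\eps^2}\rho .
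\]
The lower bound holds already in degree $0$, for instances that satisfy (H2) at every $y\in\R^d$ and (H3) at every $p\in P$ with $k'=k$.
\end{theorem}

For the proof we also rescale the values so that $c=1$. We assume that $\eps$ is small, and all constants in $O(\cdot)$ are absolute.

\subsection{Upper bound}

Call $(\M,f)$ \emph{consistent} with given data if together they form an instance as above. Two consistent manifolds are within Hausdorff distance $2\eps$, by (H1) for one and (H2) for the other. We first bound the angle between them with the sharp constant. The argument is that of Landau's inequality for derivatives. Primes and the index $0$ mark the objects attached to $\M'$ and $\M_0$.

\begin{lemma}\label{lem:angle}
Let $\M,\M'$ be consistent, and let $x\in\M$, $x'\in\M'$ satisfy $|x-x'|\le4\eps$. Then $\|\Pi_x^\perp\Pi'_{x'}\|\le2\sqrt{2\eps}+O(\eps)$.
\end{lemma}

\begin{proof}
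Let $\gamma$ be a geodesic of $\M'$ through $x'$ with unit velocity $u$, and put $t=\sqrt{2\eps}$. By \eqref{eq:height},
\[
|\Pi_x^\perp(\gamma(\pm t)-x)|\le2\eps+\frac{(t+4\eps)^2}{2(1-2\eps)^2}=3\eps+O(\eps^{3/2}).
\]
By (R4), $|\gamma(t)-\gamma(-t)-2tu|\le2\eps$. Therefore $2t\,|\Pi_x^\perp u|\le8\eps+O(\eps^{3/2})$.
\end{proof}

Statements like the next one are well known; see \cite{CLR}.

\begin{lemma}\label{lem:homeo}
If $\M$ and $\M_0$ are consistent, then $\pi:\M_0\to\M$ is a homeomorphism.
\end{lemma}

\begin{proof}
Suppose that distinct points $z,z'\in\M_0$ both project to $x$. Then $|z'-z|\le4\eps$, and the unit vector $u$ along $z'-z$ is normal to $\M$ at $x$. By (R2), the component of $u$ normal to $\M_0$ at $z$ has norm at most $2\eps$. Lemma~\ref{lem:angle} then gives $1=|\Pi_x^\perp u|=O(\sqrt\eps)$, a contradiction. So the map is injective.

Its image is closed, and it is open by invariance of domain. Every $x\in\M$ is within $2\eps$ of some $z\in\M_0$, and $\pi([x,z])$ joins $x$ to the image. So the map is onto.
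\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:optimal}]
Given the data, fix one consistent manifold $\M_0$. For every consistent $(\M,f)$, the function $f\circ\pi$ on $\M_0$ has diagram $\Dgm(f)$, by Lemma~\ref{lem:homeo}. We show that these functions are close to each other. Note that $L$ and $\hat f$ depend only on the data.

Let $(\M,f)$ and $(\M',f')$ be consistent. Let $z\in\M_0$, $x=\pi(z)$ and $x'=\pi'(z)$. For every $p\in L$, comparing both values with $\hat f(p)$ gives
\begin{equation}\label{eq:pair}
|f(x)-f'(x')|\le2s+d_\M(x,\pi(p))+d_{\M'}(x',\pi'(p)).
\end{equation}
First choose $p$ within $\eps$ of $z$. By \eqref{eq:segment}, the right side is at most $2s+2\eps/(1-3\eps)$.

Next choose $p$ to minimize $d_\M(x,\pi(p))$, which is then at most $\min\{\bar a,2\eps\}$. The vector $v=p-z$ has norm at most $7\eps$. Lemma~\ref{lem:linear} gives $|\Pi_xv|\le\bar a+O(\eps^2)$. By \eqref{eq:height} for $\M_0$, the component of $v$ normal to $\M_0$ at $z$ has norm at most $b+O(\eps^2)$. Lemma~\ref{lem:angle} for $\M$ and $\M_0$ then gives $|\Pi_x^\perp v|\le b+O(\eps^{3/2})$. Applying it to $\M$ and $\M'$, and taking adjoints, we get
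\[
|\Pi'_{x'}v|\le|\Pi_xv|+\|\Pi'_{x'}\Pi_x^\perp\|\,|\Pi_x^\perp v|\le\bar a+2b\sqrt{2\eps}+O(\eps^2).
\]
By Lemma~\ref{lem:linear}, a bound of the same form holds for $d_{\M'}(x',\pi'(p))$. The two choices of $p$ in \eqref{eq:pair} yield
\[
|f(x)-f'(x')|\le2E,\qquad E=s+\min\{\bar a+b\sqrt{2\eps},\ \eps\}+O(\eps^2).
\]

As is usual in optimal recovery~\cite{MR}, let $g$ be the mean of the supremum and the infimum of the functions $f\circ\pi$ on $\M_0$, taken over all consistent pairs. These functions are uniformly Lipschitz, so $g$ is continuous. It is within $E$ of each of them. The estimator that returns $\Dgm(g)$ has error at most $E$.
\end{proof}

Suppose it is also known that $\M\subset L^{\eps_1}$ for some $\eps_1\le\eps$. Adding this to the definition of consistency, the first choice of $p$ gives the error $s+c\eps_1/(1-3\eps/\rho)$. So the term $\eps^{3/2}$ comes from samples that stay away from parts of $\M$.

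\subsection{Lower bound}

We build two manifolds that cross at nearly the angle allowed by Lemma~\ref{lem:angle}. Near the crossing, the two projections can arrange the same sample points in different orders. We use this to make the same data describe a ridge on one manifold and a valley on the other.

\paragraph*{Two curves.}
Set
\[
\theta=\sqrt{2\eps}-3\eps,\qquad\eta=\theta\eps(1-3\theta)=\sqrt2\,\eps^{3/2}-O(\eps^2).
\]
There is a smooth odd function $\zeta$, supported in $(-1,1)$, such that
\[
\zeta(x)=\theta x\ \text{ for }|x|\le2\eps,\qquad|\zeta|\le\eps-4\eps^2,\qquad|\zeta'|\le\theta,\qquad|\zeta''|\le1 .
\]
To build it, start with slope $\theta$ on $[0,3\eps]$. Continue with second derivative $-1$ until the slope vanishes, which happens at height $3\eps\theta+\theta^2/2=\eps-\frac92\eps^2$. Return to zero along two parabolic arcs with second derivatives $-1$ and $1$. Extend to an odd function, and convolve with an even mollifier supported in $[-\eps,\eps]$.

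Take a smooth simple closed plane curve of reach at least $1$ that meets the disc $B(0,5)$ exactly in its horizontal diameter. Replace this diameter by the graph of $\zeta$ to get a curve $\Gamma$, and by the graph of $-\zeta$ to get $\Gamma'$. Both have reach at least $1$. Indeed, the inequality in (R2) is trivial for pairs at distance at least $2$. It follows from Taylor's formula for pairs on the graph. All other pairs lie on the unmodified part of the curve.

The two curves have the same length $4\Lambda$, which we can make as large as we like. Parametrize both by arc length $u\in\R/4\Lambda\mathbb Z$, starting at the origin and moving to the right. Say that a point \emph{realizes} $(u,u')$ if it is at distance less than $\eps$ from both curves and projects to $\Gamma(u)$ and to $\Gamma'(u')$.

\begin{lemma}\label{lem:realize}
Every pair $(u,u)$ is realized. So is every pair $(u,u')$ with $|u|,|u'|\le2\eps$ and $|u-u'|\le2\eta$.
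\end{lemma}

\begin{proof}
Outside the graphs, $\Gamma(u)=\Gamma'(u)$. On the graph of $\zeta$, the normal at $\Gamma(u)$ meets the horizontal axis at distance $|\zeta|\sqrt{1+\zeta'^2}<\eps$. By mirror symmetry and (R1), the meeting point realizes $(u,u)$.

For the second claim, let $\psi=\arctan\theta$ and
\[
p=\Bigl(\frac{u+u'}{2\cos\psi},\ \frac{u-u'}{2\sin\psi}\Bigr).
\]
The components of $p$ along $(\cos\psi,\pm\sin\psi)$ are $u$ and $u'$. Its distances to the two lines spanned by these vectors are at most $2\eps\theta+\eta/\theta<\eps$. We conclude by (R1).
\end{proof}

\paragraph*{Two families of profiles.}
Put
\[
a_0=\min\{(1-\eps)\bar a,\ \eps-2\eps^2-\eta\},\qquad W=a_0+\eta,\qquad Z=W+2\eta .
\]
Then $0<a_0<\bar a$, $Z\le2\eps$, and
\begin{equation}\label{eq:W}
\min\{\bar a+\sqrt2\,\eps^{3/2},\ \eps\}-O(\eps^2)\le W\le\eps-2\eps^2 .
\end{equation}
For $|\beta|\le W+\eta$ and $|u|\le Z$, define
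\[
g_\beta(u)=\max\{W-|u-\beta|,\ |u+\beta|-Z\},\qquad
g'_\beta(u)=\min\{|u+\beta|-W,\ Z-|u-\beta|\}.
\]
Here the prime is a label, not a derivative. Both functions are $1$-Lipschitz in $u$ and in $\beta$, and both equal $\pm\beta$ at $u=\pm Z$. Let $[t]$ be the point of $[-W,W]$ nearest to $t$. For fixed $\beta$, call $u$ \emph{matched} if $[g_\beta(u)]=[g'_\beta(u')]$ for some $u'\in[-Z,Z]$ with $|u-u'|\le2\eta$.

\begin{lemma}\label{lem:match}
Every $u$ with $a_0\le|u|\le Z$ is matched. If $|\beta|\ge W$, every $u\in[-Z,Z]$ is matched. If $|\beta|\le W$, then $g_\beta(\pm W)=g'_\beta(\pm W)$. The same statements hold with the roles of $g$ and $g'$ exchanged.
\end{lemma}

\begin{proof}
For $u'\in J=[-\beta,W+\eta]$ we have $u'+\beta+|u'-\beta|=2\max\{u',\beta\}\le W+Z$. Hence
\[
g'_\beta(u')=u'+\beta-W\qquad\text{on }J .
\]
Let $a_0\le u\le Z$. Each of $W-u+\beta$, $u+\beta-Z$ and $-u-\beta-Z$ is at most $\beta+\eta$. Therefore
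\[
u+\beta-Z\le g_\beta(u)\le\beta+\eta .
\]
It follows that $u'=\max\{g_\beta(u),-W\}+W-\beta$ lies in $J$ and satisfies $u-2\eta\le u'\le W+\eta\le u+2\eta$. Since $g'_\beta(u')=\max\{g_\beta(u),-W\}$, the point $u$ is matched.

If $\beta\ge W$ and $|u|\le a_0$, then $g_\beta(u)=W+u-\beta$. The point $u'=u-2(\beta-W)$ lies in $J$, is within $2\eta$ of $u$, and gives the same value. If $|\beta|\le W$, then $g_\beta(W)=g'_\beta(W)=\beta$. The remaining cases follow from the identities $g_\beta(-u)=g_{-\beta}(u)=-g'_\beta(u)$.
\end{proof}

\paragraph*{Two scalar fields.}
Let $K=4s+4W$ and take $\Lambda\ge K+W+Z$. For large $R$, revolve the curves:
\[
\M=\{((R+x)\xi,\,y):\ (x,y)\in\Gamma,\ \xi\in S^{m-1}\}\subset\R^{m+1}\subset\R^d,
\]
and likewise for $\M'$. Nearest point projection preserves the half-planes of fixed $\xi$. So both manifolds have reach at least $1$, and Lemma~\ref{lem:realize} applies in each half-plane.

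Both manifolds have coordinates $(u,\xi)$. Put $\beta(\xi)=(W+\eta)\xi_1$, and for $|u|\le Z$ define
\[
\varphi(u,\xi)=[g_{\beta(\xi)}(u)]\ \text{ on }\M,\qquad\varphi'(u,\xi)=[g'_{\beta(\xi)}(u)]\ \text{ on }\M' .
\]
Give both functions the value $-K$ at $u=\pm\Lambda$ and the value $W$ at $u=2\Lambda$, and interpolate linearly in $u$ on the four remaining arcs. In these coordinates they agree outside $|u|<Z$. They are $1$-Lipschitz in $u$ and $(W+\eta)$-Lipschitz in $\xi$. The metric is $du^2+(R+x)^2d\xi^2$, so they are $\mu$-Lipschitz for some $\mu\ge1$ that tends to $1$ as $R\to\infty$.

\begin{lemma}\label{lem:far}
The degree-$0$ diagrams of $\varphi+s$ and $\varphi'-s$ are at bottleneck distance at least $2s+2W$.
\end{lemma}

\begin{proof}
Let $X_\alpha=\{\varphi\le\alpha\}$ and $X'_\alpha=\{\varphi'\le\alpha\}$. The set $X_{-K}$ consists of the two spheres $u=\pm\Lambda$, each connected because $m\ge2$. The hypersurfaces $u=\beta(\xi)$ and $u=2\Lambda$ together separate these spheres, and $\varphi=W$ on both. So $H_0(X_{-K})\to H_0(X_\alpha)$ has rank $2$ for $-K\le\alpha<W$.

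In $X'_{-W}$ the two spheres are joined by the following path. Start at $u=\Lambda$ with $\xi_1=-1$, and decrease $u$ to $W+\eta$. For $u\ge Z$ we interpolate between $-K$ and $-W$. For $W+\eta\le u\le Z$ we have $g'_\beta(u)\le Z-u+\beta\le-W$. Next move $\xi$ to the opposite pole while keeping $u=-\beta(\xi)$, where $g'_\beta\le-W$. Finally go to $u=-\Lambda$, symmetrically to the first step.

A point with $\varphi'<-W$ lies outside $|u|\le Z$, and is joined to one of the two spheres by a path along which $\varphi'$ decreases. Hence $H_0(X'_\alpha)\to H_0(X'_{-W})$ has rank at most $1$ for $\alpha<-W$.

Suppose that $H_0(\varphi+s)$ and $H_0(\varphi'-s)$ are $\Delta$-interleaved with $\Delta<2s+2W$. Then $-K+\Delta+2s<-W$ and $-W+\Delta-2s<W$. The composite
\[
H_0(X_{-K})\to H_0(X'_{-K+\Delta+2s})\to H_0(X'_{-W})\to H_0(X_{-W+\Delta-2s})
\]
is induced by inclusion, so it has rank $2$. Its middle map has rank at most $1$, a contradiction.
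\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:optimal}]
Let $S$ be the set of points $p$ at distance less than $\eps$ from both manifolds such that $\varphi(\pi(p))=\varphi'(\pi'(p))$. By Lemmas~\ref{lem:realize} and~\ref{lem:match}, a point $(u,\xi)$ of $\M$ belongs to $\pi(S)$, except possibly when $|u|<a_0$ and $|\beta(\xi)|<W$. So every point of $\M$ is within geodesic distance $a_0<\bar a$ of $\pi(S)$.

Every point of $\M$ is also at Euclidean distance less than $\eps$ from $S$. This is clear for points of $\pi(S)$. In the exceptional case, the points realizing $(W,W)$ and $(-W,-W)$ in the half-plane of $\xi$ belong to $S$. By \eqref{eq:W}, the nearer one is at distance
\[
\sqrt{(W-|u|)^2+\theta^2W^2}\le W\sqrt{1+2\eps}<\eps .
\]
The same statements hold for $\M'$. By compactness, these four strict covering properties hold for a finite subset $P_0\subset S$, and they survive small perturbations of $P_0$.

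Let $G:\R\to\R$ be $\frac1\mu$-Lipschitz and constant near each of the finitely many values $\varphi(\pi(p))$, $p\in P_0$. We can take $G$ arbitrarily close to $t\mapsto t/\mu$ on $[-K,W]$. Define the $1$-Lipschitz functions
\[
f=G\circ\varphi+s,\qquad f'=G\circ\varphi'-s .
\]
Form $P$ by replacing each $p\in P_0$ with a cluster of $k$ distinct points very close to $p$, and set $\tilde f=G(\varphi(\pi(p)))$ on this cluster.

If the clusters are small enough, both $(\M,f)$ and $(\M',f')$ are consistent with these data. We check this for $\M$. Each point of $\M$ has a whole cluster within $\eps$, which gives (H1). We have $L=P\subset\M^\eps$, so $d(y,\M)\le d(y,P)+\eps\le D(y)+\eps$ for every $y$. The $k$ nearest neighbours of a point of $P$ form its cluster, on which $f\circ\pi$ is constant and equal to $\tilde f+s$. This gives (H3) with $k'=k$. Finally, $a\le\bar a$.

Now let $R\to\infty$ and let $G$ tend to the identity on $[-K,W]$. By stability and Lemma~\ref{lem:far}, the lower limit of the distance between the degree-$0$ diagrams of $f$ and $f'$ is at least $2s+2W$. An estimator returns the same diagram on both instances, so $\mathcal E(\bar a,b)\ge s+W$. We conclude by \eqref{eq:W}.
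\end{proof}

We do not know the exact coefficient of $\eps^{3/2}$ when $k>1$ and $b>\eps$. Nor do we know whether the upper bound of Theorem~\ref{thm:optimal} can be attained in polynomial time.

\begin{thebibliography}{99}
\bibitem{AL} E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. \emph{Ann. Statist.} 47, 2019.
\bibitem{ALLO} E. Andr\'e, J. Li, D. Loiseaux and S. Oudot. Estimating the persistent homology of $\R^n$-valued functions using function-geometric multifiltrations. arXiv:2412.04162.
\bibitem{BKRR} U. Bauer, M. Kerber, F. Roll and A. Rolle. A unified view on the functorial nerve theorem and its variations. \emph{Expo. Math.} 41, 2023.
\bibitem{BLW} J.-D. Boissonnat, A. Lieutier and M. Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. \emph{J. Appl. Comput. Topol.} 3, 2019.
\bibitem{BCD} M. Buchet, F. Chazal, T. K. Dey, F. Fan, S. Y. Oudot and Y. Wang. Topological analysis of scalar fields with outliers. \emph{Proc. SoCG}, 2015. arXiv:1412.1680.
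\bibitem{CCM} F. Chazal, D. Cohen-Steiner and Q. M\'erigot. Geometric inference for probability measures. \emph{Found. Comput. Math.} 11, 2011.
\bibitem{CDGO} F. Chazal, V. de Silva, M. Glisse and S. Oudot. \emph{The Structure and Stability of Persistence Modules}. Springer, 2016.
\bibitem{CGOS} F. Chazal, L. J. Guibas, S. Y. Oudot and P. Skraba. Scalar field analysis over point cloud data. \emph{Discrete Comput. Geom.} 46, 2011.
\bibitem{CLR} F. Chazal, A. Lieutier and J. Rossignac. Normal-map between normal-compatible manifolds. \emph{Internat. J. Comput. Geom. Appl.} 17, 2007.
\bibitem{CW} M.-Y. Cheng and H.-T. Wu. Local linear regression on manifolds and its geometric interpretation. arXiv:1201.0327.
\bibitem{CC} D. Cohen-Steiner and A. Commaret. Persistent intrinsic volumes. arXiv:2407.14469.
\bibitem{CEHM} D. Cohen-Steiner, H. Edelsbrunner, J. Harer and D. Morozov. Persistent homology for kernels, images, and cokernels. \emph{Proc. SODA}, 2009.
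\bibitem{Fed} H. Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.} 93, 1959.
\bibitem{MR} C. A. Micchelli and T. J. Rivlin. A survey of optimal recovery. In \emph{Optimal Estimation in Approximation Theory}, Plenum, 1977.
\bibitem{NSW} P. Niyogi, S. Smale and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. \emph{Discrete Comput. Geom.} 39, 2008.
\bibitem{OW} S. Oudot and L. Waas. Function-Rips complexes in persistent homotopy theory: stability and persistent Latschev theorems. arXiv:2603.23460.
\bibitem{PS} N. Puchkin and V. Spokoiny. Structure-adaptive manifold estimation. arXiv:1906.05014.
\bibitem{WM} Y. Wu and M. Maggioni. The Manifold-Index Model: provably and efficiently avoiding the statistical and computational curse of dimensionality. arXiv:2611.20275.
\end{thebibliography}

\appendix
\section{Relation to a random noise model}\label{app:random}

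In (H3), the parameter $s$ includes the variation of $f\circ\pi$ over Euclidean nearest neighbours. For adversarial positions, this variation can itself be of order $c\eps$. It can be avoided by taking the median over tangential neighbours.

\paragraph*{Tangential median.}
Call $p\in L$ \emph{accurate} if $|\tilde f(p)-f(\pi(p))|\le s$. Given a radius $t$, replace Step 3 of the algorithm by the following rule: $g(Q)$ is a median of $\tilde f$ over
\[
N_Q=\{p\in L\cap B(z_Q,8\eps):\ w_{z_Q}(p-z_Q)\le t+\kappa\}.
\]

\begin{proposition}\label{prop:median}
Assume (H1), (H2) and $0<t\le\eps\le\rho/81$. Suppose that for every $x\in\M$, the accurate points projecting within geodesic distance $t$ of $x$ outnumber the inaccurate points of $L$ projecting within $t+2\kappa$ of $x$. Then the modified algorithm has error at most $s+c(t+100\eps\sqrt{\eps/\rho})$.
\end{proposition}

\begin{proof}
Let $x=\pi(z_Q)$. A point of $L$ projecting within $t$ of $x$ is within $8\eps$ of $z_Q$, so it lies in $N_Q$ by Corollary~\ref{cor:distance}. By the same corollary, all points of $N_Q$ project within $t+2\kappa$ of $x$. So more than half of them are accurate, and $|g(Q)-f(x)|\le s+c(t+2\kappa)$. Moving from $z_Q$ to another point of $Q$ adds at most $2c\ell$. Lemma~\ref{lem:cubes} concludes.
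\end{proof}

\paragraph*{Random model.}
Draw $x_1,\dots,x_n$ independently and uniformly on $\M$, with $n\ge2$. Each is independently declared faulty with probability $\nu<1/2$. An adversary who sees all of this moves each $x_i$ by at most $\sigma$ in a normal direction. It assigns a value within $s$ of $f(x_i)$ to each non-faulty point and any value to each faulty point. It may also add up to $N$ points with arbitrary positions and values. Put
\[
\lambda=\bigl((N+\log n)\,\vol(\M)/n\bigr)^{1/m}.
\]

\begin{corollary}
There is a constant $C=C(m,\nu)$ such that the following holds when $\sigma+\lambda\le\rho/C$. With suitable $k,\eps,t$, the modified algorithm has error at most
\[
s+Cc\bigl(\lambda+\sigma\sqrt{\sigma/\rho}\bigr)
\]
with probability at least $1-1/n$.

Conversely, let $d\ge m+2$ and let $\sigma/\rho$ be small enough. For every $n$ and every estimator, there is an instance of the model on which the error is at least $\frac13c\sigma\sqrt{\sigma/\rho}$ with probability at least $1/2$.
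\end{corollary}

\begin{proof}
By (R4) and the Gauss equation, the sectional curvatures of $\M$ lie in $[-2,1]$. The injectivity radius is at least $1/4$ \cite[Lemma 1]{AL}. By the Bishop and G\"unther comparison theorems, a geodesic ball of small radius $r$ has volume $v_mr^m(1+O_m(r^2))$, where $v_m$ is the volume of the Euclidean unit ball.

Choose $\tau\in(0,\frac14)$ with $(1-\nu)(1-\tau)^m>\nu(1+2\tau)^m$. For a large constant $A=A(m,\nu)$, set
\[
k=4N+1,\qquad\eps=2\sigma+2A\lambda,\qquad t=\max\{A\lambda,\ 2\kappa/\tau\}.
\]
If $C$ is large enough, then $\eps$ is as small as we need and $t\le\eps/2$.

Take a maximal $\tau t$-separated subset of $\M$. For large $A$ it has at most $n$ points. Around each of them, count the non-faulty $x_i$ within distance $(1-\tau)t$, and subtract the number of faulty $x_i$ within distance $(1+2\tau)t$. The expected difference is at least a positive constant, depending on $m$ and $\nu$, times
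\[
nt^m/\vol(\M)\ge A^m(N+\log n),
\]
and both expected counts are $O_m(nt^m/\vol(\M))$. For large $A$, Chernoff's bound and a union bound show that all these differences exceed $4N$ with probability at least $1-1/n$.

On this event, for every $x\in\M$, the number of non-faulty points within $t$ of $x$ exceeds the number of faulty points within $(1+\tau)t\ge t+2\kappa$ by more than $4N$. In particular $D\le t+\sigma\le\eps$ on $\M$, which is (H1). It follows that all $n$ displaced points belong to $L$, so the majority condition of Proposition~\ref{prop:median} holds. At least three quarters of any $k$ sample points lie in $\M^\sigma$. Hence $d(y,\M)\le\frac2{\sqrt3}D(y)+\sigma$ for all $y$, which implies (H2). Proposition~\ref{prop:median} gives the upper bound.

For the converse, build $\Gamma$, $\Gamma'$ and $\eta$ as in Section~\ref{sec:optimal}, with $\sigma$ in place of $\eps$. If $m\ge2$, multiply both curves by a unit sphere $S^{m-1}$. The reach is still at least $1$. Let $\iota(u)=-u$ for $|u|\le\eta$, and $\iota(u)=u$ otherwise. This involution preserves the uniform measure, and every pair $(u,\iota(u))$ is realized by Lemma~\ref{lem:realize}.

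Cut $[-2\eta,2\eta]$ into four equal intervals. Let $f$ be the function of $u$ that consists of tents of height $c\eta/2$ on these intervals, with signs $-,+,-,+$, and that vanishes elsewhere. Then $f'=f\circ\iota$ consists of the same tents with signs $-,-,+,+$. The adversary moves the point $u$ of $\M$, or the point $\iota(u)$ of $\M'$, to the point realizing $(u,\iota(u))$, and reports exact values. The data then have the same law in both cases.

In degree $0$, the only finite bar of $f$ is $[-c\eta/2,c\eta/2)$. The finite bars of $f'$ are $[-c\eta/2,0)$ and $[0,c\eta/2)$. The diagrams are thus at distance $c\eta/2$. On one of the two instances, the error is at least $c\eta/4\ge\frac13c\sigma^{3/2}$ with probability at least $1/2$.
\end{proof}

\end{document}
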